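\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\med}{med}

\title{Non-Convex Federated Optimization with Universal Client Selection}
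\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best way to select and weight clients depends on how their losses are related, and this relation is rarely known. We show that it does not have to be known. We work in the cost-aware model of Jiang, Rodomanov and Stich, in which chosen, random and delegate clients have different prices. We treat at once all second-order similarity assumptions given by convex quadratic inequalities, and attach to each a \emph{selection constant} $\HH$. One algorithm, which is not told the assumption, finds an $\eps$-stationary point of a non-convex objective with initial gap $F$ at communication cost $\tO(\HH F/\eps^2)$, plus a term independent of $\eps$. Conversely, a randomized algorithm that is told the assumption needs $\Omega(\HH F/\eps^2)$ for small $\eps$. This lower bound holds for every assumption if only the delegate takes local steps. It holds for all algorithms unless single clients can be much better proxies than the delegate. When a good selection rule involves $k$ special clients, the price of not knowing it is $\tO(k)$ synchronizations, and this cannot be improved in general. The algorithm audits its own progress, traces each failure to one bad estimate, and learns from it. A variant runs in polynomial time given any approximate routine for offline client selection.
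\end{abstract}

\section{Introduction}

\textbf{Motivation.}
A federated server can reach only a few clients per round, so it must decide whom to contact and how to combine the replies. Jiang, Rodomanov and Stich~\cite{jrs} put prices on this decision. A round with $m$ chosen clients costs $C_A$, a round with $m$ random clients costs $C_R$, and a round with fixed delegates costs $1$. Their method \textsc{I-CGM-RG-SAGA} has the best communication bound that we know of in this model. After initialization, it uses only uniform samples and one delegate, and its cost grows as $\sqrt n$ with the number of clients.

This leaves open when it is worth paying to choose clients, and how to choose them. Uniform sampling can be far from optimal. A few clients may account for most of the heterogeneity, the clients may be mixtures of a few sources, or a small weighted group may imitate the whole population. Each case calls for a different estimator. Existing analyses take the sampling scheme as given~\cite{tyurin}, or tune it within a prescribed family~\cite{borsos18,borsos19,zhao}. We ask for more: \emph{can one algorithm match, for every similarity structure, the best algorithm designed for that structure?}

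\paragraph{Contributions.}
We give a positive answer, up to logarithmic factors and an additive learning cost.
\begin{itemize}[leftmargin=12pt,itemsep=1pt]
\item We describe a similarity assumption by a convex set $\cG$ of Gram matrices. Its selection constant $\HH$ is the largest product of a budget and the error of the best cohort affordable with that budget. Rules with $k$ special clients give constants $\HH_k\downarrow\HH$. (Section~\ref{sec:problem})
\item We introduce the Audited Composite Gradient Method (\textsc{ACGM}). It reduces optimization to learning a client-selection rule with few mistakes. (Section~\ref{sec:method})
\item We construct two learners. The first competes with all rules with $k$ special clients and makes $\tO(k+1)$ mistakes. The second makes $\tO(n)$ mistakes and needs only an approximate offline selection routine. (Section~\ref{sec:selectors})
\item We bound the cost of \textsc{ACGM} for all $\cG$ and $k$ simultaneously. We prove a corresponding lower bound for each $\cG$ separately, and show that the learning cost is necessary. (Section~\ref{sec:complexity})
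\item We derive rates for hidden coresets, latent mixtures, unequal clients and several delegates. The last case answers a question raised in the conclusion of~\cite{jrs}. (Section~\ref{sec:examples})
\end{itemize}
Table~\ref{tab:summary} summarizes the bounds. Appendix~\ref{app:related} discusses earlier work and the techniques that we borrow.

\begin{table}[ht]
\centering\small
\caption{Communication complexity of finding an $\eps$-stationary point, up to constants and, in the second row, logarithms. Always $\HH\le\HH_k\le\HH_0\lesssim C_R(\Delta_1+\sqrt{n_m}\delta_m)$. The factor $\kappa$ is defined in Section~\ref{sec:lower}.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
\textbf{Method} & \textbf{Knows about similarity} & \textbf{Communication complexity}\\
\midrule
\textsc{I-CGM-RG-SAGA}~\cite{jrs} & $\Delta_1,\delta$ & $C_An_m+C_R(\Delta_1+\sqrt{n_m}\delta_m)F/\eps^2$\\
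\textsc{ACGM} (Theorem~\ref{thm:main}) & $\Delta_1,\delta$ & $\min_k\{(k+1)C_Rn_m+\HH_kF/\eps^2\}$\\
Any algorithm (Theorem~\ref{thm:lower}) & the whole class $\cG$ & at least $\HH F/(\kappa\eps^2)-C_Rn_m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:problem}

We seek an approximate stationary point of
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d,\quad n\ge2,
\]
where client $i$ holds the differentiable function $f_i$.

\textbf{Notation.}
As in~\cite{jrs}, let $h_i=f-f_i$, $n_m=n/m$ and $\delta_m^2=\frac{n-m}{n-1}\frac{\delta^2}{m}$. In $\R^n$, we write $\ee_i$ for the coordinate vectors, $\one$ for the all-ones vector, and $\Pi=I-\one\one^\top/n$. For symmetric matrices, $\lin{A,B}=\tr(AB)$.

\subsection{Federated Algorithms and their Complexity}

We use the model of~\cite{jrs}. In each round the server contacts at most $m$ clients in one of three ways:
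\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item it chooses them, at cost $C_A$;
\item it receives a fresh uniformly random $m$-subset of $[n]$, at cost $C_R$;
\item it contacts a fixed set $S_D\ni1$ of delegates, at cost $1$.
\end{itemize}
Here $1\le C_R\le C_A$. The results of~\cite{jrs} concern $S_D=\{1\}$, while we allow any $|S_D|\le m$. Each contacted client receives a message, queries its oracle $x\mapsto(f_i(x),\nabla f_i(x))$ finitely many times, and replies. Clients do not communicate with each other. Randomization is allowed, and messages, memory and arithmetic are unrestricted.

The \emph{communication complexity} is the expected total cost of the rounds. The \emph{local complexity} is the expected sum, over rounds, of the largest number of queries made by one client. An algorithm \emph{solves} a problem if its output satisfies $\E\|\nabla f(\hat x)\|^2\le\eps^2$.

To \emph{synchronize} at some points means to collect every client's oracle answers there. We do this by repeating random rounds until every client has appeared. More than $t$ rounds are needed with probability at most $ne^{-t/n_m}$, so the expected cost is $\cO(C_Rn_m\ln n)$.

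\subsection{Problem Classes}

For $x\ne y$, define
\[
D(x,y)=\bigl[\nabla h_i(x)-\nabla h_i(y)\bigr]_{i=1}^n\in\R^{d\times n},
\qquad G(x,y)=\frac{D(x,y)^\top D(x,y)}{\|x-y\|^2}.
\]
Then $G(x,y)$ belongs to $\mathbb S=\{G\succeq0:G\one=0\}$.

\begin{definition}
A \emph{similarity class} is a compact convex set $\cG\subset\mathbb S$ such that $G\in\cG$ and $0\preceq G'\preceq G$ imply $G'\in\cG$. The problem class $\cF(\cG,L_1,F)$ contains all problems, in all dimensions, such that $G(x,y)\in\cG$ for all $x\neq y$, $\nabla f_1$ is $L_1$-Lipschitz, and $f(0)-\inf f\le F$.
\end{definition}

Any family of inequalities $\lin{M,G}\le b$, with $M\succeq0$ and $b\ge0$, defines a similarity class if its solution set in $\mathbb S$ is bounded. The two similarity assumptions of~\cite{jrs} are
\begin{equation}\label{eq:basic}
G_{11}\le\Delta_1^2,\qquad \tr G\le n\delta^2 .
\end{equation}
For a general class we put $\Delta_1^2=\max_{G\in\cG}G_{11}$, assume $\Delta_1>0$, and let $\delta$ be any number for which~\eqref{eq:basic} holds on $\cG$. \emph{Our algorithm is given $\Delta_1,\delta,L_1,F$ and $\eps$, but not $\cG$.}

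Let $\ell$ be the least positive integer with $\tau:=2^\ell\ge C_Rn_m$, and put
\[
\eta=\frac{\Delta_1}{\tau\sqrt n\,\delta}\le\frac1\tau,\qquad
\Lambda=\log_2(4nC_R),\qquad \Lambda'=\ln\frac{6n^3}{\eta}.
\]
Then $\ell\le\Lambda\le2\Lambda'$. The symbols $\cO$, $\Omega$ and $\lesssim$ hide absolute constants. The symbol $\tO$ also hides powers of $\Lambda'$, which depends on neither $\eps$ nor $d$.

\subsection{The Selection Constant}

If $\one^\top z=1$, then $\sum_iz_i(\nabla f_i(x)-\nabla f_i(y))$ estimates $\nabla f(x)-\nabla f(y)$ with squared error
\[
\|D(x,y)z\|^2=z^\top G(x,y)z\;\|x-y\|^2 .
\]
We ask how small this error can be for a given budget.

For a budget $c\ge1$, let $R=(S^1,\dots,S^t)$ consist of $t=\lfloor c/C_R\rfloor$ independent random $m$-subsets. A set of clients is \emph{affordable} if at most $m\lfloor c/C_A\rfloor$ of its members lie outside $S_D\cup S^1\cup\dots\cup S^t$. Drawing $R$ and contacting such a set costs at most $3c$. Let $\cZ_\infty(c,R)$ be the set of vectors $z$ with $\one^\top z=1$ and affordable support.

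For $t\ge1$, let $\ee_R=\frac1{tm}\sum_{j}\sum_{i\in S^j}\ee_i$ be the sample average. For an integer $k\ge0$, let $\cZ_k(c,R)$ contain those $z\in\cZ_\infty(c,R)$ that have the form
\[
z=\ee_1+w\quad\text{or}\quad z=\ee_R+w,\qquad |\operatorname{supp}w|\le k,\quad\|w\|_1\le n^22^{k/n}.
\]
Thus a default estimator is corrected with the help of $k$ special clients. The sets $\cZ_k$ increase to $\cZ_\infty$. For $c<1$ we put $\cZ_k=\cZ_\infty=\{\ee_1\}$.

\begin{definition}
For $k\in\{0,1,\dots,\infty\}$, the \emph{selection constants} of $\cG$ are
\[
\boxed{\;\HH_k=\sup_{G\in\cG}\ \sup_{0<c\le C_Rn_m}\ c\,\Bigl(\E_R\min_{z\in\cZ_k(c,R)}z^\top Gz\Bigr)^{1/2},\qquad \HH=\HH_\infty.\;}
\]
\end{definition}

The cohort and its weights are chosen here with full knowledge of $G$. The following properties are proved in Appendix~\ref{app:constant}.

\begin{lemma}\label{lem:constant}
We have $\Delta_1\le\HH\le\dots\le\HH_1\le\HH_0\le C_R\max\{\Delta_1,\sqrt{2n_m}\,\delta_m\}$ and $\HH_k\to\HH$. In particular, $k_\cG=\min\{k:\HH_k\le2\HH\}$ is finite. If $\varsigma^2\Pi\in\cG$ for some $\varsigma>0$, then $k_\cG\le n\lceil\log_2(2+\Delta_1/\varsigma)\rceil$.
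\end{lemma}

\section{Audited Composite Gradient Method}\label{sec:method}

The method uses the parameters
\[
\theta=\frac{\eps}{24\ell},\qquad r=\frac{\theta}{32\Delta_1},\qquad K=\Bigl\lceil\frac{4L_1r}{\eps}\Bigr\rceil,\qquad q=\lceil8\ln(16\tau)\rceil .
\]
The proofs for this section and the next are in Appendix~\ref{app:upper}.

\subsection{The Local Step}

As in~\cite{jrs}, client $1$ receives a point $x^t$ and an estimate $g^t$ of $\nabla f(x^t)$, and works on the corrected function
\[
\phi_t(y)=f_1(y)+\lin{g^t-\nabla f_1(x^t),\,y-x^t}.
\]
Starting from $y_0=x^t$, it iterates
\begin{equation}\label{eq:local}
\boxed{\;y_{j+1}=y_j-\frac rK\,\frac{\nabla\phi_t(y_j)}{\|\nabla\phi_t(y_j)\|},\qquad j=0,\dots,K-1,\;}
\end{equation}
and returns $x^{t+1}=y_K$. If $\|\nabla\phi_t(y_j)\|\le\eps/2$ for some $j<K$, it stops there instead, returns $x^{t+1}=y_j$, and raises a \emph{flag}. In both cases $\|x^{t+1}-x^t\|\le r$.

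\begin{lemma}\label{lem:local}
Suppose that $\|g^t-\nabla f(x^t)\|\le\eps/8$. If a flag is raised, then $\|\nabla f(x^{t+1})\|\le\eps$. Otherwise $f(x^{t+1})\le f(x^t)-r\eps/8$.
\end{lemma}

\subsection{Selectors}

\begin{definition}
A \emph{selector} with budget $c$ has a state and three operations on pairs $(x,y)$.
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item A \emph{draw} picks a random $z$ with $\one^\top z=1$ and computes $\sum_iz_i(\nabla f_i(x)-\nabla f_i(y))$ at cost at most $3c$.
\item A \emph{test} labels the pair safe or unsafe, given $D(x,y)$. A safe pair must satisfy $\Pb(\|D(x,y)z\|>\theta)\le1/4$.
\item \emph{Storing} an unsafe pair updates the state. Draws and tests leave it unchanged.
\end{itemize}
The selector has \emph{mistake bound $M$ at level $H$} if, starting from its initial state, at most $M$ pairs with $\|x-y\|\le c\theta/(32H)$ can be stored in succession.
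\end{definition}

A \emph{call} to a selector makes $q$ independent draws. It returns a result that lies within $2\theta$ of more than half of the results, or an arbitrary result if there is none.

\subsection{Epochs, Audits and Phases}

\textsc{ACGM} keeps an \emph{anchor}, initially $0$, and runs phases $\nu=0,1,\dots,\ell$. Phase $\nu$ creates fresh selectors with budgets $2^{\nu+j}$ for $0\le j<\ell-\nu$. It is also given a number $M_\nu$, the intended mistake bound of these selectors. Put
\[
T_{\max}=\Bigl\lfloor\frac{8F}{r\eps}\Bigr\rfloor+1,\qquad T_\nu=\min\{2^{\ell-\nu},T_{\max}\},\qquad
a_\nu=\frac{8F}{2^{\ell-\nu}r\eps}=\frac{6144\,\ell\,2^\nu\Delta_1F}{\tau\eps^2}.
\]
The phase runs $E_\nu=\lceil2(a_\nu+\ell M_\nu)\rceil+1$ epochs, unless the method stops earlier. An epoch starts at the anchor $x^0$ and uses the estimates
\begin{equation}\label{eq:est}
\boxed{\;g^0=\nabla f(x^0),\qquad g^t=g^{t-2^j}+\operatorname{Call}_j\bigl(x^t,x^{t-2^j}\bigr),\quad 1\le t<T_\nu,\;}
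\end{equation}
where $2^j$ is the largest power of two dividing $t$, and $\operatorname{Call}_j$ calls the selector with budget $2^{\nu+j}$. The epoch proceeds as follows.
\begin{enumerate}[leftmargin=16pt,itemsep=1pt]
\item \textbf{Run.} Synchronize at $x^0$. Alternate~\eqref{eq:est} and~\eqref{eq:local} until a flag is raised or $T_\nu$ steps have been made. Synchronize at the last point $x^T$. If $\|\nabla f(x^T)\|\le\eps$, output $x^T$ and stop.
\item \textbf{Accept.} If there was no flag and $f(x^T)\le f(x^0)-Tr\eps/8$, make $x^T$ the anchor.
\item \textbf{Audit.} Otherwise keep the anchor. If there was a flag, put $t=T-1$. If not, bisect $[0,T]$, synchronizing at the midpoints, to find $t$ with $f(x^{t+1})>f(x^t)-r\eps/8$. Synchronize at the points that appear when~\eqref{eq:est} is unrolled from $t$. Pick a call in this expansion whose error exceeds $3\theta$. If its pair is unsafe, store it in the selector that was called.
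\end{enumerate}
The call in step 3 exists: Lemma~\ref{lem:local} gives $\|g^t-\nabla f(x^t)\|>\eps/8=3\theta\ell$, and this error is a sum of at most $\ell$ errors of calls.

\begin{theorem}\label{thm:generic}
\textsc{ACGM} terminates almost surely, and its output satisfies $\|\nabla f(\hat x)\|\le\eps$. Suppose that, in every phase $\nu\ge\nu_*$, the selectors have mistake bound $M_\nu$ at level $2^\nu\Delta_1$. Then the communication complexity is
\[
\cO(\Lambda^2\tau)\sum_{\nu=0}^{\ell}\min\{1,8^{\nu_*-\nu}\}\,(1+a_\nu+\ell M_\nu).
\]
\end{theorem}

\section{Two Selectors}\label{sec:selectors}

Throughout this section, $1\le c\le C_Rn_m$.

\subsection{Weighted-Majority Selector}

Fix $k$. For each $R$, fix a maximal $\eta$-separated subset $\cZ'(R)$ of $\cZ_k(c,R)$ in the Euclidean norm. Let $\operatorname{loss}(z)$ be the number of stored pairs with $\|D(x,y)z\|>\theta$. A draw first obtains $R$ by random rounds. It then samples $z\in\cZ'(R)$ according to
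\[
\boxed{\;\Pb(z\mid R)\ \propto\ \exp(-\operatorname{loss}(z))\;}
\]
and contacts the rest of the support of $z$. A pair is unsafe if $\Pb(\|D(x,y)z\|>\theta)>1/4$. The server can evaluate this probability once it knows $D(x,y)$.

\begin{lemma}\label{lem:wm}
This selector has mistake bound $11(1+k\Lambda')$ at every level $H\ge\HH_k$.
\end{lemma}

\subsection{Log-Determinant Selector}

The first selector enumerates exponentially many weight vectors. The model does not charge for this, but the enumeration can be replaced by offline optimization.

A \emph{scheme} is a possibly random map from $R$ to $z\in\cZ_\infty(c,R)$. Its \emph{matrix} is $Y=\E zz^\top$. Let $\cK_c$ be a family of schemes with $\tr Y\le B$, and let $\alpha\ge1$. Suppose that we have a routine which, given $\Gamma\succ0$, returns a scheme in $\cK_c$ and its matrix, minimizing $\lin{\Gamma,Y}$ within a factor $\alpha^2$.

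Let $H_\cK\ge\Delta_1$ be such that, for all $G\in\cG$ and all $c$, some scheme in $\cK_c$ has $c^2\lin{G,Y}\le H_\cK^2$. This number is not given to the algorithm. If $\cK_c$ contains all schemes with values in $\cZ_k$, we can take $H_\cK=\HH_k$; these schemes have $\tr Y\le(1+n^22^{k/n})^2$.

The state is a matrix $X\succ0$, initially $I/(B+n)$. At the start, and after each change of $X$, the selector sets $S=0$ and repeats the following steps $\lceil n\ln n\rceil$ times.
\begin{enumerate}[leftmargin=16pt,itemsep=1pt]
\item Put $P=e^S/\tr e^S$ and $\Gamma=\frac12X^{1/2}(P+I/n)X^{1/2}$. Run the routine on $\Gamma$ to get a scheme with matrix $Y$.
\item If $\lin{\Gamma,Y}>2\alpha^2$, replace $X$ by $X-\Gamma/2$ and restart from $S=0$. Otherwise add $X^{1/2}YX^{1/2}/(4\alpha^2n)$ to $S$.
\end{enumerate}
A draw uses a uniformly random scheme from the last completed loop. A pair with matrix $D=D(x,y)$ is unsafe if $\omega:=\lin{D^\top D,X^{-1}}>\theta^2/(48\alpha^2)$. Storing it replaces $X$ by $X+D^\top D/\omega$.

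\begin{lemma}\label{lem:ld}
These rules define a selector. At every level $H\ge\alpha H_\cK$, the number of stored pairs plus the number of restarts is at most $M_B:=4+4n\ln((B+n)/\eta^2)$.
\end{lemma}

\section{Communication and Local Complexity}\label{sec:complexity}

\subsection{Upper Bounds}

\begin{theorem}[Universal client selection]\label{thm:main}
Run \textsc{ACGM} with weighted-majority selectors, using $k_\nu=\lfloor a_\nu/(\ell\Lambda')\rfloor$ and $M_\nu=11(1+k_\nu\Lambda')$ in phase $\nu$. For every similarity class $\cG$ and every problem in $\cF(\cG,L_1,F)$, the output satisfies $\|\nabla f(\hat x)\|\le\eps$, and the communication complexity is
\[
\boxed{\;N\ \lesssim\ \Lambda^3\min_{k\ge0}\Bigl\{(k+1)\Lambda'\,C_Rn_m+\frac{\HH_kF}{\eps^2}\Bigr\}.\;}
\]
If $\eps^2\le\Delta_1F$, the local complexity is $\tO\bigl(N/C_R+(L_1+\Delta_1)F/\eps^2\bigr)$.
\end{theorem}

The choice $k=0$ recovers both bounds of~\cite{jrs} up to logarithms. Clients keep no state, and each message contains $\cO(\ell)$ vectors.

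Since intersections of similarity classes are similarity classes, every problem belongs to a smallest one. If $\Delta_1$ is the exact Lipschitz constant of $\nabla h_1$, the theorem applies to that class. In this sense the guarantee adapts to the individual problem.

\begin{theorem}[Reduction to offline selection]\label{thm:efficient}
Run \textsc{ACGM} with log-determinant selectors and $M_\nu=M_B$. Abandon a phase if one of its selectors changes $X$ more than $M_B$ times. Then $\|\nabla f(\hat x)\|\le\eps$, and
\[
N\lesssim\Lambda^4M_B\,C_Rn_m+\Lambda^3\,\frac{\alpha H_\cK F}{\eps^2}.
\]
Maintaining the selectors takes $\tO(nM_B)$ calls to the routine and $\tO(nM_B)$ standard matrix operations.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

Let $N^\star$ be the infimum of the worst-case communication complexity over all algorithms that solve every problem in $\cF(\cG,L_1,F)$ and have finite worst-case local complexity on this class. These algorithms may depend on $\cG$. Finiteness means only that local work is bounded independently of $d$. Without it, a client could tabulate its function and send the table. Define
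\[
\kappa=\begin{cases}1&\text{if }\HH\ge3C_A\Delta_1,\\[2pt]
\Delta_1\big/\max_{G\in\cG}\min_i\sqrt{G_{ii}}&\text{otherwise.}\end{cases}
\]
Thus $\kappa=\cO(1)$ whenever the class allows all clients to be about as dissimilar from $f$ as client $1$. For example, $\kappa=1$ for the class~\eqref{eq:basic} with $\Delta_1\le\delta$.

A client is \emph{non-adaptive} if it fixes the list of its queries at the start of each round. In \textsc{ACGM} and in the methods proposed in~\cite{jrs}, all clients except client $1$ are non-adaptive.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma_0>0$ such that, for every similarity class, every $L_1\ge\Delta_1$ and all $F,\eps>0$,
\[
N^\star\ \ge\ \gamma_0\,\frac{\HH F}{\kappa\,\eps^2}-C_Rn_m .
\]
For algorithms in which all clients except client $1$ are non-adaptive, this holds with $\kappa$ replaced by $1$.
\end{theorem}

Taking $k=k_\cG$ in Theorem~\ref{thm:main} gives our main conclusion.

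\begin{corollary}[Simultaneous near-optimality]\label{cor:universal}
For every similarity class with $\kappa=\cO(1)$ and every $L_1\ge\Delta_1$, the algorithm of Theorem~\ref{thm:main} satisfies
\[
N\ \lesssim\ \Lambda^3N^\star+\Lambda^3\Lambda'(k_\cG+1)\,C_Rn_m .
\]
The second term does not depend on $\eps$.
\end{corollary}

The factor $\kappa$ cannot be removed from Theorem~\ref{thm:lower}. If $G_{22}=0$ on $\cG$, then $f-f_2$ is affine, and client $2$ can solve the problem alone after one synchronization. However, $\kappa>1$ implies $\HH<3C_A\Delta_1$. So for the classes that the corollary excludes, the leading term of \textsc{ACGM} is at most $\cO(\Lambda^3C_A\Delta_1F/\eps^2)$.

The learning term in Theorem~\ref{thm:main} is also necessary.

\begin{theorem}\label{thm:learning}
Let $n$ be even, $|S_D|\le n/2$, $1\le k<n/2$ and $F,\eps>0$. There is a family of similarity classes, with common constants $L_1=\Delta_1$ and $\delta=n\Delta_1$, each of which satisfies
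\[
\HH_{k+3}F/\eps^2\lesssim k\,C_A\lceil k/m\rceil .
\]
Every algorithm that solves all of the corresponding problems with finite worst-case local complexity has worst-case communication complexity at least $kC_Rn_m/320$.
\end{theorem}

When $C_A\lceil k/m\rceil\ll C_Rn_m$, the learning term dominates on this family, and Theorem~\ref{thm:main} is tight up to logarithms. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Application Examples}\label{sec:examples}

Each example adds inequalities to~\eqref{eq:basic}. The algorithm is not told which example holds, nor any of the objects in it. Write $\mathsf B_s=C_R\Delta_1+\sqrt{C_AC_R\lceil s/m\rceil}\,\delta_m$. The proof is in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=20pt,itemsep=2pt]
\item \emph{Hidden coreset.} Let $z^\star$ be a probability vector with $s$ nonzero entries such that $f-\sum_iz_i^\star f_i$ has a $\Delta_\star$-Lipschitz gradient. Then $\HH_{s+1}\lesssim\mathsf B_s+C_Rn_m\Delta_\star$.
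\item \emph{Latent mixtures.} Let $V\ni\one$ be an $s$-dimensional subspace of $\R^n$ with $\lin{G,P_{V^\perp}}\le n\delta_\perp^2$ on $\cG$, where $P_{V^\perp}$ is the orthogonal projection. Then $\HH_k\lesssim\mathsf B_k+C_R\sqrt n\,\delta_\perp/m$ for $k=\lceil8s\ln(4s)\rceil$.
\item \emph{Several delegates.} Let $f_i=\sum_{j\in S_D}W_{ji}f_j+\rho_i$, where the columns of $W$ are probability vectors supported on $S_D$. Suppose that the average of the $\rho_i$ has a $\Delta_\star$-Lipschitz gradient, and that the $\rho_i$ satisfy the second condition in~\eqref{eq:basic} with constant $\delta_\perp$. Then $\HH_{|S_D|}\lesssim\Delta_1+C_R(\Delta_\star+\sqrt n\,\delta_\perp/m)$.
\item \emph{Unequal clients.} Let $G_{ii}\le\Delta_i^2$ on $\cG$, and put $\bar\Delta=\frac1n\sum_i\Delta_i$. Then $\HH_n\lesssim C_A\Delta_1+\sqrt{C_AC_Rn}\,(\bar\Delta+\Delta_1)/m$.
\end{enumerate}
\end{proposition}

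For instance, suppose that every $f_i$ is a convex combination of $s$ unknown functions, as population losses are under label shift. Then (b) holds with $\delta_\perp=0$. For $m=C_A=C_R=1$ and $\Delta_1\simeq\delta$, the cost is $\tO(sn+\sqrt s\,\delta F/\eps^2)$, compared with $\cO(n+\sqrt n\,\delta F/\eps^2)$ in~\cite{jrs}. If the $s$ functions are held by the delegates, (c) gives $\tO(sC_Rn_m+\Delta_1F/\eps^2)$. Up to logarithms, neither $n$ nor the prices then affect the leading term.

\section{Conclusion}

The selection constant reduces the communication cost of non-convex federated optimization to a static question about estimating an average from a cohort. One algorithm attains this cost for all similarity classes at once, and pays for its ignorance with a number of synchronizations that does not depend on the accuracy.

\textbf{Limitations and future extensions.}
1) Our results are information-based. The weighted-majority selector uses exponential server computation, and Theorem~\ref{thm:efficient} is efficient only when the offline routine is. We have not optimized constants or run experiments.
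2) A factor $\Lambda^3$ separates the upper and lower bounds.
3) Classes with large $\kappa$ call for a method that also learns which client should take the local steps.
4) Audits use exact values and gradients of individual clients. Stochastic oracles and secure aggregation would need a different audit.

\appendix

\section{Related Work}\label{app:related}

\textbf{Sampling schemes.}
The closest work is~\cite{jrs}, from which we take the model and the corrected function $\phi_t$. Tyurin et al.~\cite{tyurin} analyze PAGE with a general unbiased sampling scheme, and show that importance sampling and stratification can give polynomial gains. The smoothness constants or the strata must be supplied. Online variance reduction learns importance probabilities~\cite{borsos18,zhao} or a mixture of given samplers~\cite{borsos19}, with regret measured inside that family. Coreset methods choose weighted subsets by gradient matching~\cite{craig,divfl} or by leverage scores~\cite{lowrank}. The benchmark in Corollary~\ref{cor:universal} is instead the set of all algorithms in the model, for each similarity class. We know of no earlier guarantee of this kind.

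\textbf{Lower bounds.}
Communication lower bounds under similarity appear in~\cite{as} for convex problems and in~\cite{patel} for non-convex problems. Wang~\cite{wang} treats a participation cap and two constants analogous to $\Delta_1$ and $\delta$, for zero-respecting algorithms on strongly convex quadratics. These results concern classes described by a few scalars. Theorem~\ref{thm:learning} uses chain links with hidden owners, as~\cite{wang} does.

\textbf{Borrowed techniques.}
Normalized steps with recursive estimates come from~\cite{spider}, and nested estimators like~\eqref{eq:est} from~\cite{snvrg}. The majority rule in a call goes back to~\cite{ny}. The first selector is weighted majority~\cite{lw}, updated only on detected errors as in~\cite{hr}. The second combines the log-determinant divergence~\cite{kulis} with matrix multiplicative weights~\cite{ak}; online learning through approximation routines was studied in~\cite{kkl}. The hard instances use the chain, squashing map and random embedding ideas of~\cite{carmon,ws}. Example (b) uses leverage-score regression~\cite{dmm}.

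\section{Proof of Lemma~\ref{lem:constant}}\label{app:constant}

Monotonicity follows from $\cZ_k\subset\cZ_{k+1}$, and letting $c\uparrow1$ gives $\HH\ge\Delta_1$. For $c\ge C_R$ we have $t=\lfloor c/C_R\rfloor\ge c/(2C_R)$. By the variance formula for sampling without replacement, $\xi=\ee_R-\one/n$ satisfies
\begin{equation}\label{eq:cov}
\E\,\xi\xi^\top=\frac{n-m}{n-1}\,\frac{\Pi}{tmn}.
\end{equation}
Hence $\E\,\ee_R^\top G\ee_R\le\delta_m^2/t$. Using $\ee_1$ for $c<C_R$ and $\ee_R$ otherwise, we get
\begin{equation}\label{eq:default}
c\,\Bigl(\E_R\min_{z\in\cZ_0(c,R)}z^\top Gz\Bigr)^{1/2}\le\max\{C_R\Delta_1,\sqrt{2cC_R}\,\delta_m\}.
\end{equation}
This gives the bound on $\HH_0$.

Fix $c$ and put $\varphi_k(G)=\E_R\min_{z\in\cZ_k}z^\top Gz$. For finite $k$ these functions are continuous, and they decrease pointwise to $\varphi_\infty$. Let $b=\lim_k\max_\cG\varphi_k$. The compact sets $\{G\in\cG:\varphi_k(G)\ge b\}$ are nonempty and nested, so they have a common point. Thus $\sup_\cG\varphi_\infty=b$. The range $(0,C_Rn_m]$ splits into finitely many intervals on which the $\varphi_k$ do not depend on $c$. Therefore $\HH_k\to\HH$.

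For the last claim, let $k=n\lceil\log_2(2+\Delta_1/\varsigma)\rceil\ge n$. Given $G\in\cG$, put $G'=(G+\varsigma^2\Pi)/2\in\cG$, and let $z$ minimize $z^\top G'z$ over $\cZ_\infty(c,R)$. Comparison with $\ee_1$ gives $\varsigma^2\|z-\one/n\|^2\le2\Delta_1^2$. Hence
\[
\|z-\ee_1\|_1\le2+\sqrt{2n}\,\Delta_1/\varsigma\le n^22^{k/n},
\]
so $z\in\cZ_k(c,R)$. Since $G\preceq2G'$, we obtain $\HH_k\le\sqrt2\,\HH$. \qed

\section{Proofs for \textsc{ACGM}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:local}}

For $\|y-x^t\|\le r$, we have
\[
\|\nabla f(y)-\nabla\phi_t(y)\|\le\|\nabla h_1(y)-\nabla h_1(x^t)\|+\|\nabla f(x^t)-g^t\|\le\Delta_1r+\eps/8\le\eps/4 .
\]
This proves the first claim. If there is no flag, each step of~\eqref{eq:local} decreases $\phi_t$ by at least $\frac rK\bigl(\frac\eps2-\frac{L_1r}{2K}\bigr)\ge\frac{3r\eps}{8K}$. Between $x^t$ and $x^{t+1}$, the function $f-\phi_t$ changes by at most $r\eps/4$. So $f$ decreases by at least $r\eps/8$. \qed

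\subsection{Proof of Theorem~\ref{thm:generic}}

\emph{Accepted epochs.} The value of $f$ at the anchor never increases. If $T_\nu=T_{\max}$, no epoch can be accepted, because $f$ would decrease by more than $F$. Otherwise each accepted epoch decreases $f$ by at least $2^{\ell-\nu}r\eps/8$. So phase $\nu$ accepts at most $a_\nu$ epochs.

In phase $\ell$, an epoch is a single step with an exact gradient. By Lemma~\ref{lem:local}, it either stops the method or is accepted. Since $E_\ell>a_\ell$, the method terminates. Its output has been verified by a synchronization.

\emph{Success of a phase.} Consider a call on a safe pair. By Hoeffding's inequality, with probability at least $1-e^{-q/8}\ge1-1/(16\tau)$, more than half of its draws have error at most $\theta$. In this event a result of the required kind exists. Any such result is within $2\theta$ of an accurate draw, so its error is at most $3\theta$.

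Call an epoch \emph{unlucky} if some call on a safe pair has error above $3\theta$. An epoch makes fewer than $\tau$ calls, each with fresh randomness. So, given the past, it is unlucky with probability at most $1/16$. An audited epoch that is not unlucky stores a pair.

A pair given to the selector with budget $c=2^{\nu+j}$ has length at most $2^jr=c\theta/(32\cdot2^\nu\Delta_1)$. For $\nu\ge\nu_*$, at most $\ell M_\nu$ epochs therefore store a pair. If such a phase ends without stopping the method, at least half of its $E_\nu$ epochs were unlucky. By Markov's inequality, this has conditional probability at most $1/8$. Hence phase $\nu$ is reached with probability at most $\min\{1,8^{\nu_*-\nu}\}$.

\emph{Cost of an epoch.} Selector $j$ is called at most $2^{\ell-\nu-j}$ times, at cost at most $3q2^{\nu+j}$ per call. All calls together cost at most $3q\ell\tau$. The local steps cost at most $\tau$. There are at most $\ell+3$ synchronizations, each of expected cost $\cO(\Lambda\tau)$. The conditional expected cost of an epoch is thus $\cO(\Lambda^2\tau)$. Summing over epochs and phases proves the theorem. \qed

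\subsection{Proof of Lemma~\ref{lem:wm}}

Put $k'=\min\{k,n\}$. The set $\cZ_k(c,R)$ is covered by $2\binom n{k'}$ Euclidean balls of dimension $k'$ and radius $n^22^{k/n}$. By comparison of volumes,
\[
|\cZ'(R)|\le2n^{k'}\bigl(3n^22^{k/n}/\eta\bigr)^{k'}\le2(6n^3/\eta)^k .
\]
So the potential $\Phi=\E_R\ln\sum_{z\in\cZ'(R)}e^{-\operatorname{loss}(z)}$ is initially at most $1+k\Lambda'$.

Suppose that a pair is stored, and let $p(R)=\Pb(\|Dz\|>\theta\mid R)$ before the update. Then $\E_Rp(R)>1/4$, so $\Phi$ changes by
\[
\E_R\ln\bigl(1-(1-e^{-1})p(R)\bigr)\le-(1-e^{-1})/4<-0.158 .
\]

Now let $M\ge1$ pairs be stored, with Gram matrices $G_1,\dots,G_M\in\cG$. Their average $\bar G$ belongs to $\cG$ by convexity. The bound on the lengths of the pairs gives
\[
\operatorname{loss}(z)\le\frac{c}{32H}\sum_{t=1}^M\sqrt{z^\top G_tz}\le\frac{cM}{32H}\sqrt{z^\top\bar Gz}.
\]
Replacing $z\in\cZ_k(c,R)$ by a nearest point of $\cZ'(R)$ increases $\sqrt{z^\top\bar Gz}$ by at most $\sqrt n\,\delta\eta=\Delta_1/\tau\le H/c$. By Jensen's inequality and the definition of $\HH_k$,
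\[
\Phi\ge-\E_R\min_{z\in\cZ'(R)}\operatorname{loss}(z)\ge-\frac{cM}{32H}\cdot\frac{\HH_k+H}{c}\ge-\frac M{16}.
\]
Thus $(0.158-1/16)M\le1+k\Lambda'$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:ld}}

\emph{Safe pairs.} In a step without a restart, $\tilde Y=X^{1/2}YX^{1/2}/(4\alpha^2n)$ satisfies $\tr\tilde Y\le1$ and $\lin{P,\tilde Y}\le1/n$. Hence $e^{\tilde Y}\preceq I+2\tilde Y$, and the Golden--Thompson inequality gives
\[
\tr e^{S+\tilde Y}\le\tr(e^Se^{\tilde Y})\le(1+2/n)\tr e^S .
\]
After $b=\lceil n\ln n\rceil$ such steps, $\lambda_{\max}(S)\le\ln n+2b/n\le3b/n$. A draw therefore has $\E zz^\top\preceq12\alpha^2X^{-1}$. For a safe pair, $\E\|Dz\|^2\le\theta^2/4$, and Markov's inequality gives the required probability.

\emph{Number of updates.} Consider any finite history with $M$ stored pairs and $M'$ restarts. Let $\bar G\in\cG$ be the average Gram matrix of the stored pairs, or $0$ if $M=0$. Choose a scheme whose matrix $Y^\star$ satisfies $c^2\lin{\bar G,Y^\star}\le H_\cK^2$, and put $Z=Y^\star+\eta^2I$. Then $c^2\lin{\bar G,Z}\le H_\cK^2+\Delta_1^2\le2H^2/\alpha^2$. The potential
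\[
\Phi(X)=\lin{X,Z}-\ln\det(XZ)
\]
is nonnegative for $X\succ0$. Its initial value is at most $1+n\ln((B+n)/\eta^2)=M_B/4$.

Storing a pair multiplies $\det X$ by $\det(I+A)$ for some $A\succeq0$ of trace $1$, hence by at least $2$. The total increase of $\lin{X,Z}$ caused by all stored pairs is at most
\[
\frac{48\alpha^2}{\theta^2}\Bigl(\frac{c\theta}{32H}\Bigr)^2M\lin{\bar G,Z}\le\frac{96}{1024}M .
\]

At a restart, $X^{-1/2}\Gamma X^{-1/2}$ is positive definite with trace $1$. So $X$ stays positive definite, and $\det X$ is multiplied by at least $1/2$. The approximation guarantee gives $\lin{\Gamma,Z}\ge\lin{\Gamma,Y}/\alpha^2>2$, so $\lin{X,Z}$ decreases by more than $1$. Each restart thus decreases $\Phi$ by at least $1-\ln2>1/4$. This does not use the level $H$, so the loop always finishes.

Altogether, $\Phi$ decreases by at least $(\ln2-0.1)M+M'/4\ge(M+M')/4$. Hence $M+M'\le M_B$. \qed

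\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:efficient}}

Fix $k$. Let $\nu_*$ be the least integer $\nu\ge0$ with $2^\nu\Delta_1\ge\HH_k$ and $a_\nu\ge\ell\Lambda'k$. It may exceed $\ell$. Since $\HH_k\ge\Delta_1$,
\[
a_{\nu_*}\lesssim\ell\Lambda'k+\frac{\ell\,\HH_kF}{\tau\eps^2}.
\]
For $\nu\ge\nu_*$ we have $k_\nu\ge k$, so $2^\nu\Delta_1\ge\HH_{k_\nu}$ and Lemma~\ref{lem:wm} applies. Also $\ell M_\nu\le11(\ell+a_\nu)$, and $a_\nu$ doubles with $\nu$. The sum in Theorem~\ref{thm:generic} is therefore $\cO(\ell^2+a_{\nu_*})$. Together with $\tau\le2C_Rn_m$, this gives the bound on $N$.

Each random or chosen round costs at least $C_R$ and uses $\cO(\ell)$ queries per client. These rounds contribute $\tO(N/C_R)$ to the local complexity. A phase makes at most $E_\nu T_\nu=\cO(\ell T_{\max})$ steps, and the delegate rounds of one step contribute at most $K+2q$. If $\eps^2\le\Delta_1F$, then $T_{\max}=\cO(\ell\Delta_1F/\eps^2)$. Since $K\le1+L_1/\Delta_1$, Theorem~\ref{thm:main} follows.

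For Theorem~\ref{thm:efficient}, let $\nu_*$ be the least $\nu\ge0$ with $2^\nu\Delta_1\ge\alpha H_\cK$. By Lemma~\ref{lem:ld}, no phase $\nu\ge\nu_*$ is abandoned. Neither is phase $\ell$, which has no selectors. So the proof of Theorem~\ref{thm:generic} applies, and its sum is $\cO(\ell^2M_B+a_{\nu_*})$. There are $\cO(\ell^2)$ selectors, and each runs $\cO(M_B)$ loops of at most $\lceil n\ln n\rceil$ steps. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A Chain with Prescribed Gram Matrices}

Let $J\ge1$ and $T=2J$. The variable is $x=(x_1,\dots,x_T)$ with blocks $x_j\in\R^p$. Fix a unit vector $u\in\R^{n+1}$. \emph{Link} $j$ consists of vectors $v_{j,1},\dots,v_{j,n}\in\R^{n+1}$ that sum to zero, and a linear isometry $U_j:\R^{n+1}\to\R^p$.

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0.8]$, equals $1$ on $[0.9,\infty)$, and satisfies $\psi'\le20$. Put
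\[
\pi(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad \chi_0=1,\qquad \chi_j(x)=\lin{U_ju,\pi(x_j)},\qquad\beta=\frac1{16000},
\]
and define
\begin{equation}\label{eq:chain}
\tilde f_i(x)=\frac\beta2\|x\|^2-\sum_{j=1}^T\psi(\chi_{j-1}(x))\bigl(1+\lin{U_j(u-v_{j,i}),\pi(x_j)}\bigr).
\end{equation}
The average is $\tilde f=\frac\beta2\|x\|^2-\sum_j\psi(\chi_{j-1})(1+\chi_j)$, so $\tilde f(0)-\inf\tilde f\le4J$.

\begin{lemma}\label{lem:chain}
Put $\gamma=40^{-3}$. There is an absolute constant $C_0\ge1$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $z^\top G(x,y)z\le C_0^2\max_j\|\sum_iz_iv_{j,i}\|^2$ for all $z\in\R^n$ and $x\ne y$;
\item $\nabla\tilde f_1$ is Lipschitz with constant $C_0(3+\max_j\|v_{j,1}\|)$;
\item if $\chi_T(x)<0.9$, then $\|\nabla\tilde f(x)\|\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\lin{b,\pi(y)}$ and its gradient are bounded in norm by $\|b\|$, and its Hessian by $6\|b\|$. So $\psi(\chi_{j-1})(b_0+\lin{b,\pi(x_j)})$ has Hessian norm at most $\frac{C_0}2(|b_0|+\|b\|)$ for an absolute $C_0\ge1$. In a sum of such terms over $j$, the terms of equal parity use disjoint blocks. The Hessian norm of the sum is therefore at most twice the largest of these bounds. Applying this to $\sum_iz_i(\tilde f-\tilde f_i)$ gives (i), and applying it to $\tilde f_1$ gives (ii).

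For (iii), let $j$ be the first index with $\chi:=\chi_j(x)<0.9$. Write $s=\sqrt{1+\|x_j\|^2}$, $\pi=\pi(x_j)$ and $\hat u=U_ju$. Since $\psi(\chi_{j-1})=1$, the gradient in block $j$ is
\[
g=\beta s\pi-\frac\lambda s(\hat u-\chi\pi),\qquad\lambda=1+\psi'(\chi)(1+\chi_{j+1})\in[1,41],
\]
with $\lambda=1$ if $j=T$. If $s\ge40$, then
\[
\lin{g,\pi}=\beta(s-1/s)-\lambda\chi/s^3\ge20\beta-41\gamma\ge\gamma .
\]
If $s<40$, consider $\lin{g,-\hat u}=\lambda(1-\chi^2)/s-\beta s\chi$. For $\chi\ge0$ it is at least $0.19/40-40\beta\ge\gamma$. For $\chi<0$ it is at least $(1-\|\pi\|^2)/s=s^{-3}\ge\gamma$.
\end{proof}

For $\mu>0$, we use the scaled functions
\begin{equation}\label{eq:scale}
f_i(x)=\mu\varrho^2\tilde f_i(x/\varrho),\qquad\varrho=\frac{3\eps}{\mu\gamma},\qquad\text{so that}\qquad f(0)-\inf f\le\frac{36J\eps^2}{\mu\gamma^2}.
\end{equation}
Scaling multiplies Lipschitz constants of gradients by $\mu$, and turns the bound in (iii) into $3\eps$. Below, query points are written in unscaled coordinates.

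\subsection{Progress of an Algorithm}

Call $S\subset[n]$ \emph{blind} for link $j$ if the projection of $u$ onto $W_{j,S}=\operatorname{span}\{u-v_{j,i}:i\in S\}$ has norm at most $1/\sqrt2$. The empty set is blind. A sufficient condition for blindness is
\begin{equation}\label{eq:blind}
u\perp v_{j,i}\ \text{ for all }i,\qquad\Bigl\|\sum_{i\in S}z_iv_{j,i}\Bigr\|\ge1\ \text{ whenever }\sum_{i\in S}z_i=1 .
\end{equation}
Indeed, every $w\in W_{j,S}$ then satisfies $\|w\|^2\ge2\lin{w,u}^2$.

Fix an algorithm with worst-case local complexity at most $\bar K$, where $\bar K\ge1$. Put
\[
Q=\lceil20\bar K\rceil,\qquad p=n+\lceil250\ln(20(nQ+1)T)\rceil .
\]
Draw the $U_j$ independently and uniformly. The vectors $v_{j,i}$ may also be random, independently of the $U_j$.

Divide the rounds into consecutive \emph{stages} $s=1,\dots,J$. Stage $s$ is completed by the first round after which the set of clients contacted during that stage is not blind for link $2s-1$. A round of stage $s$ has \emph{depth} $2s$ if it completes the stage, and depth $2s-1$ otherwise. The depth is determined as soon as the clients of the round are selected.

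In the \emph{reference run}, the oracles in a round of depth $t$ answer according to~\eqref{eq:chain} with the terms $j>t$ deleted. The rules of the algorithm are extended arbitrarily to such answers. The run ends when the algorithm stops, when stage $J$ is completed, or after a round in which a client attempts its $(Q+1)$-st query overall. That query is not made.

\begin{lemma}\label{lem:progress}
Suppose that, for each client $i$, either $i$ is non-adaptive or $\{i\}$ is blind for every even link. Suppose also that each stage of the reference run has probability at most $1/2$ of being completed at cost at most $c$. If the algorithm solves all of the instances~\eqref{eq:scale}, then its worst-case communication complexity is at least $cJ/80$.
\end{lemma}

\begin{proof}
Call a query $x$ of depth $t$ \emph{early} if $\chi_j(x)\ge0.8$ for some $j\ge t$. Treat an output produced during stage $s$ as a query of depth $2s-1$. If $x$ is not early, all deleted terms vanish near $x$, so the reference oracle and the true oracle agree at $x$.

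Consider a given client's query with a given serial number, or the output. Fix the vectors $v_{j,i}$, all randomness of the algorithm and of the client sampling, and a possible sequence of contacted sets up to the round of this query. These determine its depth $t$. Define a set $S$ as follows.
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item If $t$ is odd, $S$ is the set contacted so far in the stage, including the current round.
\item If $t$ is even, $S=\emptyset$ for a non-adaptive client, and $S=\{i\}$ for any other querying client $i$.
\end{itemize}
In each case $S$ is blind for link $t$. The event that the query occurs with the fixed sequence of sets, and the query point itself, are functions of $U_1,\dots,U_{t-1}$ and the restriction of $U_t$ to $W=W_{t,S}$. For even $t$, this uses the fact that clients do not communicate within a round.

Given these data, $U_t(u-P_Wu)$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $p-n$. Each $U_ju$ with $j>t$ is uniform on the unit sphere of $\R^p$. Moreover, $\lin{U_tP_Wu,\pi(x_t)}\le1/\sqrt2<0.71$. A uniform unit vector in $\R^N$ has inner product at least $0.09$ with a fixed vector of norm at most $1$ with probability at most $e^{-0.09^2N/2}$. So the query is early with probability at most $Te^{-(p-n)/250}$. There are at most $nQ+1$ queries. Hence the reference run contains an early query with probability at most $1/20$.

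If all $J$ stages are completed at total cost at most $cJ/4$, then at least $3J/4$ of them cost at most $c$. By Markov's inequality, this has probability at most $2/3$.

Suppose that the communication complexity is below $cJ/80$. With probability at least $9/10$, the true run then costs at most $cJ/4$ and no client makes more than $Q$ queries. Therefore, with probability at least $9/10-1/20-2/3>1/6$, the two runs coincide and stop before stage $J$ is completed, with an output that is not early. Lemma~\ref{lem:chain}(iii) gives $\|\nabla f(\hat x)\|\ge3\eps$ on this event. So $\E\|\nabla f(\hat x)\|^2>\eps^2$ for some instance, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Choice of the budget.} Let $\err_c(G)=\min_{z\in\cZ_\infty(c,R)}\sqrt{z^\top Gz}$, which is a function of the random sample $R$. Let $\med_c(G)$ be its largest median, and put
\[
H'=\sup_{G\in\cG}\ \sup_{0<c\le C_Rn_m}c\,\med_c(G).
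\]
For each integer $j\ge1$, the sample for budget $c$ contains $j$ independent samples for budget $c/j$. The error at budget $c$ is at most each of the corresponding errors. Hence $\Pb(\err_c(G)>jH'/c)\le2^{-j}$, and
\[
c^2\,\E\err_c(G)^2\le H'^2\sum_{j\ge0}(2j+1)2^{-j}=6H'^2 .
\]
Since $\sqrt6<3$, we can fix $G\in\cG$ and $c\le C_Rn_m$ with $c\,\med_c(G)\ge\HH/3$. Note that $\med_c(G)\le\sqrt{G_{11}}\le\Delta_1$.

\emph{Choice of the links.} Assume $\kappa<\infty$, as there is nothing to prove otherwise, and put $\sigma=\med_c(G)/\kappa$. For the second claim of the theorem, read $\kappa=1$. We choose $G'\in\cG$ such that $G'_{ii}\ge\sigma^2$ for every client that may be adaptive.
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item If only client $1$ may be adaptive, take $G'=G$.
\item If $\HH\ge3C_A\Delta_1$, then $c\ge C_A$. Every single client is then affordable, so $G_{ii}\ge\med_c(G)^2$ for all $i$. Again take $G'=G$.
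\item Otherwise take a maximizer in the definition of $\kappa$.
\end{itemize}
Choose vectors $v_{j,i}\perp u$ with Gram matrix $G/\sigma^2$ for odd $j$ and $G'/\sigma^2$ for even $j$. They sum to zero over $i$, because $G\one=G'\one=0$. Put
\[
\mu=\frac{\sigma}{4C_0},\qquad J=\Bigl\lfloor\frac{\mu\gamma^2F}{36\eps^2}\Bigr\rfloor ,
\]
and suppose first that $J\ge1$. By Lemma~\ref{lem:chain}(i), every Gram matrix of the scaled problem satisfies
\[
G(x,y)\preceq(G+G')/16\preceq(G+G')/2\in\cG .
\]
By (ii), $\nabla f_1$ is Lipschitz with constant $(3\sigma+\Delta_1)/4\le L_1$. By~\eqref{eq:scale}, the initial gap is at most $F$. So all instances belong to $\cF(\cG,L_1,F)$.

\emph{Cost of a stage.} The first hypothesis of Lemma~\ref{lem:progress} follows from~\eqref{eq:blind} and the choice of $G'$. For the second, generate the random sets in advance as an independent sequence, revealed only when used. Let $R$ consist of the first $\lfloor c/C_R\rfloor$ sets that are unused when a given stage starts. These sets are independent of the past.

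If the stage is completed at cost at most $c$, then $c\ge1$, and the set contacted during the stage is affordable for $(c,R)$ and is not blind. By~\eqref{eq:blind}, $\err_c(G)<\sigma\le\med_c(G)$. This has probability at most $1/2$.

Lemma~\ref{lem:progress} now gives $N^\star\ge cJ/80$, which is also true if $J=0$. Since $c\sigma\ge\HH/(3\kappa)$ and $c\le C_Rn_m$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:learning}}

Take $J=k$, $\mu=36k\eps^2/(\gamma^2F)$, $L_1=\Delta_1=4C_0\mu$ and $\delta=n\Delta_1$. Draw \emph{owners} $i_1,\dots,i_k$ independently and uniformly from $[n]\setminus S_D$. With a unit vector $v\perp u$, put
\[
v_{2s,i}=(-1)^iv,\qquad v_{2s-1,i}=\begin{cases}(1-n)u&\text{if }i=i_s,\\ u&\text{otherwise.}\end{cases}
\]
Define a probability vector $z$ by giving weight $1/n$ to each distinct owner, and giving the rest to one odd and one even non-owner so that each parity has total weight $1/2$. This is possible because $k<n/2$. Then $\sum_iz_iv_{j,i}=0$ for every $j$.

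We have $\|v_{j,1}\|=1$ and $\|v_{j,i}\|\le n$. By Lemma~\ref{lem:chain} and~\eqref{eq:scale}, the instance belongs to $\cF(\cG_z,L_1,F)$, where $\cG_z$ is defined by~\eqref{eq:basic} and $z^\top Gz\le0$. The value $G_{11}=\Delta_1^2$ is attained in $\cG_z$ by the matrix with entries $(-1)^{i+i'}\Delta_1^2$.

For $c\ge C_A\lceil(k+2)/m\rceil$, the vector $z$ lies in $\cZ_{k+3}(c,R)$ and has zero error. For smaller $c$ we use $\ee_1$. Hence $\HH_{k+3}\le C_A\lceil(k+2)/m\rceil\Delta_1$. Since $\Delta_1F/\eps^2=\cO(k)$, this proves the first claim.

Every single client is blind for the even links. A set is blind for link $2s-1$ exactly when it does not contain $i_s$, since $u-v_{2s-1,i}=0$ for $i\ne i_s$. For the same reason, the reference run does not depend on $i_s$ until that client is contacted during stage $s$. At cost at most $c=C_Rn_m/4$, the stage reaches at most $n/4$ of the at least $n/2$ non-delegates. It is therefore completed at this cost with probability at most $1/2$. Lemma~\ref{lem:progress} gives the bound $kC_Rn_m/320$. \qed

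\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

Fix $G\in\cG$ and write $G=D^\top D$, so that $D\one=0$. Let $\xi=\ee_R-\one/n$. For $C_R\le c\le C_Rn_m$ and any fixed matrix $A$, equation~\eqref{eq:cov} gives
\begin{equation}\label{eq:residual}
c\,(\E\|A\xi\|^2)^{1/2}\le\sqrt2\,C_R\|A\|_{\mathrm F}/m .
\end{equation}
By~\eqref{eq:default}, budgets $c<C_A\lceil s/m\rceil$ contribute $\cO(\mathsf B_s)$ to every selection constant.

(a) For $c\ge C_A\lceil s/m\rceil$, use $z^\star\in\cZ_{s+1}(c,R)$. Its error is at most $\Delta_\star$.

(b) It remains to treat $c\ge C_A\lceil k/m\rceil$. Let the columns of $U\in\R^{n\times s}$ be an orthonormal basis of $V$. Its rows $u_i$ satisfy $\|u_i\|^2\ge1/n$, because $\one\in V$. Sample $k$ indices independently with probabilities $p_i=\|u_i\|^2/s$. Let $W$ be diagonal, with $W_{ii}$ equal to the multiplicity of $i$ divided by $kp_i$.

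The matrix $U^\top WU$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $s/k$. The matrix Chernoff bound~\cite{tropp} gives
\[
\Pb\bigl(\lambda_{\min}(U^\top WU)\le1/2\bigr)\le se^{-k/(8s)}\le1/4 .
\]
Put $D_\perp=DP_{V^\perp}$. Since $D_\perp U=0$, the matrix $D_\perp WU$ is a sum of independent centered terms, and $\E\|D_\perp WU\|_{\mathrm F}^2\le\frac sk\|D_\perp\|_{\mathrm F}^2\le\frac18\|D_\perp\|_{\mathrm F}^2$. By Markov's inequality, we can fix $W$ with $U^\top WU\succeq I/2$ and $\|D_\perp WU\|_{\mathrm F}\le\frac12\|D_\perp\|_{\mathrm F}$.

Take $z=\ee_R+w$ with $w=-WU(U^\top WU)^{-1}U^\top\xi$. Then $\xi+w\perp V$, so $\one^\top w=0$. The vector $w$ has at most $k$ nonzero entries, and
\[
\|w\|_1\le2\sum_iW_{ii}\|u_i\|\le2s\sqrt n\le n^22^{k/n}.
\]
Hence $z\in\cZ_k(c,R)$. Finally, $Dz=D_\perp(\xi+w)=A\xi$ for a fixed matrix $A$ with $\|A\|_{\mathrm F}\le2\|D_\perp\|_{\mathrm F}\le2\sqrt n\,\delta_\perp$. Apply~\eqref{eq:residual}.

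(c) Put $A=D(I-W)$. The assumptions say that $\|A\one/n\|\le\Delta_\star$ and $\|A\Pi\|_{\mathrm F}\le\sqrt n\,\delta_\perp$. For $c<1$, use $\ee_1$. For $1\le c<C_R$, use $z=W\one/n$, which has $Dz=-A\one/n$. For $c\ge C_R$, use $z=\ee_R-W\xi$, which has $Dz=A\Pi\xi$, and apply~\eqref{eq:residual}. In the last two cases the correction is supported on $S_D$ and has $\ell_1$-norm at most $2$.

(d) For $c<C_A$, use $\ee_1$. Otherwise sample $b=m\lfloor c/C_A\rfloor\ge mc/(2C_A)$ indices $i_1,\dots,i_b$ independently, with probabilities $p_i\propto\Delta_i+\Delta_1+\bar\Delta$. Then $np_i\ge1/2$, so
\[
z=\ee_1+\frac1b\sum_{j=1}^b\frac{\ee_{i_j}-\ee_1}{np_{i_j}}
\]
satisfies $\|z-\ee_1\|_1\le4$ and belongs to $\cZ_n(c,R)$. Moreover, $\E Dz=0$ and
\[
\E\|Dz\|^2\le\frac1b\sum_i\frac{(\Delta_i+\Delta_1)^2}{n^2p_i}\le\frac{(2\bar\Delta+\Delta_1)^2}{b}.
\]
Some realization is at least as good as this average. Since $c/\sqrt b\le\sqrt{2C_AC_Rn}/m$, the claim follows. \qed

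\end{document}
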